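# Reward-Weighted Regression with Replay Converges to a Global Optimum Exactly When the Buffer Forgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-Weighted Regression (RWR) is known to converge to a global optimum when every update is exact and uses only the current policy. We study RWR with a replay buffer, in which the states, actions and returns of earlier policies are reused without correction. We show that importance sampling is unnecessary, and we characterize the replay schedules that guarantee convergence. On compact state and action spaces with a positive initial density, the necessary and sufficient condition is that the weight of each fixed round tends to zero. This result tolerates regression error, and it gives almost sure convergence with function approximation and one sample per round. On finite spaces with an arbitrary initial distribution, the necessary and sufficient condition is an explicit stronger form of forgetting. Sliding windows, exponential forgetting and the use of all past data satisfy it. Weights proportional to $\text{age}^{-\beta}$ satisfy it exactly when $\beta\le1$. For $\beta>1$, RWR can converge to an arbitrarily small fraction of the optimal return.

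## 1 Introduction

Reward-Weighted Regression (Dayan and Hinton 1997; Peters and Schaal 2007) turns reinforcement learning into a sequence of supervised problems. The agent acts, and then fits a new policy to its own actions, weighting each by the return that followed. Štrupl et al. (2022) proved that this iteration reaches a global optimum on compact state and action spaces if every update is exact and on-policy.

Implementations often keep old data (Hachiya, Peters, and Sugiyama 2011; Peng et al. 2019). Such data are stale in three ways: an earlier policy chose the states, chose the actions, and produced the returns. Štrupl et al. left off-policy convergence open and expected it to need a correction such as importance sampling. They also left open convergence under function approximation.

The on-policy proof rests on two facts. The value of every state increases at every step, and every action is reweighted by its current value. A general buffer guarantees neither. Moreover, the effective age of the data differs between states, because a state that has become rare is represented mainly by old rounds.

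We prove that no correction is needed, and that convergence is decided by how the buffer forgets. Section 2 fixes the setting, and Section 3 derives the update. Section 4 shows that the new policy is at least as good as the average policy in the buffer. **Section 5 characterizes the schedules for which RWR converges to a global optimum, in the compact setting (Theorem 5.1) and in the finite setting (Theorem 5.2).** Section 6 applies these results to common buffers and to learning from samples. Section 7 covers related work, and Section 8 concludes.

## 2 Background

We use the setting of Štrupl et al. (2022). The state space $\mathcal S$ and action space $\mathcal A$ of a Markov Decision Process (MDP) are compact subsets of Euclidean spaces. They carry reference probability measures that are positive on nonempty open sets. All densities and integrals refer to these measures.

The transition density $p(\cdot|s,a)$ is continuous in $(s,a)$ in the $L^1$ norm. The reward $R$ is continuous and strictly positive, the discount is $\gamma\in(0,1)$, and the initial density is $\mu_0$. Policies are conditional densities, and the initial policy $\pi_0$ is strictly positive.

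Write $V^\pi,Q^\pi$ for the value functions and $J^\pi=\int\mu_0V^\pi$ for the expected return. Their optimal values are $V^*,Q^*,J^*$. The functions $Q^\pi$ and $Q^*$ form an equicontinuous family. All values lie in $[R_{\min},hR_{\min}]$, where
$$h=\frac{R_{\max}}{(1-\gamma)R_{\min}}>1 .$$

Let $d^\pi$ be the density of $\sum_{t\ge0}\gamma^t\Pr_\pi(s_t\in\cdot)$, and put
$$x^\pi(s,a)=d^\pi(s)\pi(a|s),\qquad \rho^\pi=x^\pi Q^\pi,\qquad q^\pi=\rho^\pi/J^\pi .$$
Omitting the action denotes the state marginal, as in $q^\pi(s)$. Since $J^\pi=\int x^\pi R$ and $R\le Q^\pi\le hR$,
$$1\le\int q^\pi\le h,\qquad q^\pi(s,a)\ge\mu_0(s)\pi(a|s)/h. \tag{1}$$
A subscript $n$ stands for the superscript $\pi_n$.

## 3 Reward-Weighted Regression with Replay

A *replay schedule* is an array $w_{nk}\ge0$, $0\le k<n$, with $\sum_kw_{nk}=1$. In round $n$, the data of round $k$ receive weight $w_{nk}$. The return stored with $(s,a)$ in round $k$ has conditional mean $Q_k(s,a)$. The uncorrected RWR objective is therefore
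$$\sum_{k<n}w_{nk}\int x_k(s,a)\,Q_k(s,a)\log\pi(a|s). \tag{2}$$
Define
$$\bar\rho_n=\sum_kw_{nk}\rho_k,\qquad \bar J_n=\sum_kw_{nk}J_k,\qquad \bar q_n=\bar\rho_n/\bar J_n .$$
For a sequence $z$, let $\langle z\rangle_n=\sum_k(w_{nk}J_k/\bar J_n)z_k$. This is an average with weights at most $hw_{nk}$, and $\bar q_n=\langle q\rangle_n$.

By Gibbs' inequality in each state, (2) is maximized by
$$\bar\pi_n(a|s)=\bar\rho_n(s,a)/\bar\rho_n(s).$$
Where $\bar\rho_n(s)=0$ we keep $\pi_0$. The normalized excess loss of any other policy is
$$\mathcal E_n(\pi)=\int\bar q_n(s)\,\mathrm{KL}\big(\bar\pi_n(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$

We consider two forms of the algorithm.

- **Exact RWR** sets $\pi_n=\bar\pi_n$. For $w_{n,n-1}=1$ this is the on-policy update $\pi_n=\pi_{n-1}Q_{n-1}/V_{n-1}$.
- **Consistent RWR** sets $\pi_n=(1-\kappa_n)\hat\pi_n+\kappa_n\pi_0$, with $\kappa_n\in(0,\frac12]$ and $\kappa_n\to0$. Here $\hat\pi_n$ comes from any regression method that achieves $\mathcal E_n(\hat\pi_n)=o(\kappa_n)$.

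## 4 Monotonic Improvement Theorem

**Theorem 4.1.** *For arbitrary policies $\pi_0,\dots,\pi_{n-1}$ and any policy $\pi$,*
$$\log J^\pi\ \ge\ \langle\log J\rangle_n+\frac{\|q^\pi-\bar q_n\|_{L^1(\mathcal S)}^2}{4h^3}-\mathcal E_n(\pi). \tag{3}$$
*In particular, exact RWR satisfies $J_n\ge\sum_kw_{nk}J_k$.*

*Proof.* Assume $\mathcal E_n(\pi)<\infty$. Adjoin a terminal symbol $\star$ with $V^\pi(\star)=1$. Let $K(\cdot|s,a)$ have density $\gamma p(\cdot|s,a)$ on $\mathcal S$ and mass $R(s,a)$ at $\star$, so that $Q^\pi=\int V^\pi K$.

Consider Markov chains $P=(\iota,u,t)$ with initial density $\iota$, action kernel $u$ and transition kernel $t$, which stop at $\star$ with probability at least $1/h$ per step. The expected visit density $q$ of such a chain is the unique integrable solution of
$$q(s')=\iota(s')+\int q(s,a)t(s'|s,a),\qquad q(s,a)=q(s)u(a|s). \tag{4}$$

Let $P^\pi=(\mu_0V^\pi/J^\pi,\ \pi Q^\pi/V^\pi,\ KV^\pi/Q^\pi)$. The value functions telescope, so a finite path ending at $\star$ has density
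$$\frac{\mu_0(s_0)}{J^\pi}\prod_i\pi(a_i|s_i)K(s_{i+1}|s_i,a_i). \tag{5}$$
The visit density of $P^\pi$ is $q^\pi$. By (5),
$$\mathrm{KL}(P\|P^\pi)=\log J^\pi+\int q\log\frac u\pi+D(P),\qquad D(P)=\int\iota\log\frac\iota{\mu_0}+\iint qt\log\frac{qt}{qK}.$$
Taking $P=P_k$ and $\pi=\pi_k$ gives $D(P_k)\le-\log J_k$.

Now let $\bar P=(\langle\iota\rangle_n,\ \bar\pi_n,\ \langle qt\rangle_n/\bar q_n)$. Averaging (4) shows that its visit density is $\bar q_n$. The log-sum inequality gives $D(\bar P)\le\langle D(P)\rangle_n$. Hence
$$\mathrm{KL}(\bar P\|P^\pi)\le\log J^\pi+\mathcal E_n(\pi)-\langle\log J\rangle_n .$$

Let $\bar\iota,\iota$ be the initial densities of $\bar P,P^\pi$, and let $\bar N,N$ be their state-to-state kernels on $\mathcal S$. By (4), the state marginals satisfy
$$\bar q_n-q^\pi=\big(\bar\iota-\iota+\bar q_n(\bar N-N)\big)(I-N)^{-1},$$
and $\|(I-N)^{-1}\|\le h$. Pinsker's inequality, Cauchy–Schwarz and the chain rule for KL give
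$$\|\bar q_n-q^\pi\|_{L^1(\mathcal S)}\le h\sqrt{2(1+h)\,\mathrm{KL}(\bar P\|P^\pi)} .$$
This proves (3). Finally, $\langle\log J\rangle_n\ge\log\bar J_n$ by convexity of $z\log z$. ∎

## 5 Convergence Results

### 5.1 Two notions of forgetting

Starting from round $n$, jump to round $k$ with probability $w_{nk}$, and repeat until round $0$ is reached. The number of jumps counts the updates along a random line of ancestors of $\pi_n$. Its generating function satisfies
$$g_0(\lambda)=1,\qquad g_n(\lambda)=\lambda\sum_{k<n}w_{nk}\,g_k(\lambda).$$

**Definition 1.** A schedule *forgets* if $w_{nk}\to0$ as $n\to\infty$ for every $k$. It *forgets strongly* if
$$w_{nk}/g_n(\lambda)\to0\qquad\text{for every $k$ and every }\lambda\in(0,1].$$

Since $g_n(1)=1$, strong forgetting implies forgetting. If each update multiplies the frequency of a state by $\lambda$, that state has frequency of order $g_n(\lambda)$. Strong forgetting says that every fixed round becomes negligible even there.

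### 5.2 Main results: compact spaces

We compare $\pi_n$ with a *sub-policy* $\pi^\dagger$. This is a kernel with $\int\pi^\dagger(a|s)\,da\le1$, where the missing mass ends the episode. Assume that, for some $C\ge1$,
$$x^\dagger\le C\mu_0\pi_0,\qquad J^\dagger\ge R_{\min}. \tag{6}$$
Then $1\le\int q^\dagger\le h$, and the probability density $\nu=q^\dagger/\int q^\dagger$ satisfies $\nu\le Ch\,\mu_0\pi_0$. Define
$$y_n=\log\frac{J^\dagger}{J_n},\qquad \Delta_n=\frac{\|q_n-\bar q_n\|^2_{L^1(\mathcal S)}}{4h^3},\qquad G(q)=\exp\int\nu\log\frac q{\mu_0\pi_0}.$$

The functional $G$ is a geometric mean, so it is concave. Jensen's inequality gives $G(q_n)\le Ch^2$. By (1), $G(q_0)\ge1/h$, and $G(q_n)\ge\kappa_n/h$ for consistent RWR. For exact RWR, $\pi_n\ge h^{-n}\pi_0$ by induction, so $G(q_n)>0$.

**Lemma 5.1.** *Let $M=2Ch^{7/2}$. There are $\xi_n\to0$, equal to zero for exact RWR, such that whenever $y_n\ge0$,*
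$$\log G(q_n)\ge\log G(\bar q_n)+y_n/h-M\sqrt{\Delta_n}-\xi_n .$$

*Proof.* We integrate against $\nu$ the logarithm of each factor in
$$\frac{q_n(s,a)}{\bar q_n(s,a)}=\frac{Q_n(s,a)}{V_n(s)}\cdot\frac{q_n(s)}{\bar q_n(s)}\cdot\frac{\pi_n(a|s)}{\bar\pi_n(a|s)} .$$

For the first factor, define the path law $P^\dagger$ by (5). Its visit density is $q^\dagger$. Let $P'$ be the sub-probability law obtained from $P_n$ by replacing its action kernel with $\pi^\dagger$. Then
$$0\le\mathrm{KL}(P^\dagger\|P')=-y_n+\int q^\dagger\log(Q_n/V_n).$$
So the first factor contributes at least $y_n/h$.

For the second factor, (1) gives
$$\int\nu\log\frac{\bar q_n(s)}{q_n(s)}\le Ch^2\|\bar q_n-q_n\|_{L^1(\mathcal S)}=M\sqrt{\Delta_n}.$$

The third factor is $1$ for exact RWR. Otherwise $\pi_n\ge(1-\kappa_n)\max(\hat\pi_n,\kappa_n\pi_0)$. Using $\log z\le2(\sqrt z-1)$,
$$\log\frac{\bar\pi_n}{\pi_n}\le-\log(1-\kappa_n)+\frac{2|\sqrt{\bar\pi_n}-\sqrt{\hat\pi_n}|}{\sqrt{\kappa_n\pi_0}} .$$
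Apply Cauchy–Schwarz, bound squared Hellinger distance by KL, and use $\mu_0(s)\le h\bar q_n(s)$. The $\nu$-integral is at most
$$\xi_n=-\log(1-\kappa_n)+2Ch\sqrt{h\,\mathcal E_n(\hat\pi_n)/\kappa_n}\to0 .\qquad∎$$

**Theorem 5.1.** *Suppose that $\mu_0>0$ almost everywhere and that the schedule forgets. Then exact RWR and consistent RWR both satisfy $J_n\to J^*$ and $\|Q_n-Q^*\|_\infty\to0$. Conversely, if the schedule does not forget, then exact RWR has $J_n\not\to J^*$ on an MDP with one state and two actions.*

*Proof.* Fix $\pi^\dagger$ satisfying (6). Let $Y=\log h$ and $0<\epsilon\le Y$, and put
$$f_n=(y_n-\epsilon)_+\le Y,\qquad \alpha=\frac{\epsilon}{M^2hY}<1,\qquad m_n=G(q_n)^\alpha,\qquad \zeta=e^{-\alpha\epsilon/(2h)} .$$
Let $e_n=\mathcal E_n(\pi_n)$. It is zero for exact RWR. For consistent RWR,
$$e_n\le\mathcal E_n(\hat\pi_n)-h\log(1-\kappa_n)=O(\kappa_n)=o(m_n).$$
By Theorem 4.1,
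$$f_n\le(\langle f\rangle_n-\Delta_n)_++e_n\le e^{-\Delta_n/Y}\langle f\rangle_n+e_n. \tag{7}$$

Fix $\delta>0$. Choose $n_0$ so that $\xi_n\le\epsilon/(4h)$ and $e_n\le(1-\zeta)\delta m_n$ for $n>n_0$. Note that $M\sqrt\Delta\le\epsilon/(4h)+M^2h\Delta/\epsilon$. If $n>n_0$ and $f_n>0$, Lemma 5.1 and the concavity of $G^\alpha$ therefore give
$$e^{-\Delta_n/Y}\langle m\rangle_n\le\zeta m_n. \tag{8}$$
The same factor appears in (7) and (8). Thus the harm done by distribution mismatch is paid for by improvement in the return.

Set $p_{n,0}=0$. For $T\ge1$, set $p_{n,T}=1$ if $n\le n_0$, and $p_{n,T}=\langle p_{\cdot,T-1}\rangle_n$ otherwise. Let $A=\max_{k\le n_0}f_k/m_k$. We claim that, for all $n$ and $T$,
$$f_n\le(A\zeta^T+\delta)\,m_n+Yp_{n,T}. \tag{9}$$
This is clear if $n\le n_0$ or $f_n=0$. Otherwise, insert into (7) the bound for earlier rounds with $\max(T-1,0)$ in place of $T$, and apply (8).

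Since the schedule forgets, induction on $T$ shows that $p_{n,T}\to0$ as $n\to\infty$. Also $m_n\le Ch^2$. Letting $n\to\infty$, then $T\to\infty$, and then $\delta\to0$ gives $f_n\to0$. As $\epsilon$ was arbitrary, $\liminf J_n\ge J^\dagger$.

It remains to choose $\pi^\dagger$. Let $\pi'$ be $\pi_0$ conditioned on the nonempty open set $\{a:Q^*(s,a)>V^*(s)-\epsilon'\}$. Then $J^{\pi'}\ge J^*-\epsilon'/(1-\gamma)$. Put
$$\pi^\dagger=\pi'\,\mathbf 1[x^{\pi'}\le C\mu_0\pi_0].$$
As $C\to\infty$, monotone convergence gives $J^\dagger\uparrow J^{\pi'}$, and (6) holds for large $C$. Hence $J_n\to J^*$.

It follows that $V_n\to V^*$ in measure. The densities $p(\cdot|s,a)$ form a compact subset of $L^1$, so they are uniformly integrable. Thus $Q_n\to Q^*$ uniformly.

For the converse, take two actions with different rewards. The worse action $a$ has $\pi_n(a|s)\ge w_{nk}\rho_k(s,a)/\bar\rho_n(s)$. If $w_{nk}\not\to0$, this does not tend to zero. ∎

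The proof also gives a rate. Suppose that exact RWR uses only the last $L$ rounds, with any weights. Then (9) holds with $n_0=\delta=0$ and $A\le Yh$, and $p_{n,T}=0$ for $T=\lfloor n/L\rfloor$. Optimizing over $\epsilon$ gives $\log(J^\dagger/J_n)\le O(\sqrt{\log T/T})$, with a constant depending only on $C$ and $h$.

### 5.3 Main results: finite spaces

We now allow any $\mu_0$, such as a single start state. The agent may then have to learn in states whose frequencies vanish at different rates. In this subsection the MDP is finite and RWR is exact. Until Theorem 5.2, we assume that the schedule forgets strongly.

The argument has four steps.

1. Lemma 5.2 shows that old rounds become negligible at every state-action pair.
2. We sort pairs by the order of magnitude of their frequency. Lemma 5.3 is an improvement theorem at each order.
3. Lemma 5.4 extends a partial solution of the Bellman equation to further orders.
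4. Repeating this extension produces $V^*$ and forces convergence to it.

**Notation.** Delete unreachable states. Add a start state $o\notin\mathcal S$ with a single pair $e_0$, where $R(e_0)=0$ and $P(s|e_0)=\mu_0(s)$. For every other pair $e=(s,a)$, put $P(s'|e)=\gamma p(s'|s,a)$. Let $E$ be the set of all pairs, and let $s_e$ be the state of $e$. For a function $U$ on $\mathcal S$, put
$$Q_U(e)=R(e)+\sum_{s'}P(s'|e)U(s').$$

Set $d_n(o)=x_n(e_0)=\bar q_n(e_0)=1$ and $\rho_n(e_0)=Q_n(e_0)=J_n$. With $v_{nk}=w_{nk}/\bar J_n$ and $\eta_n(s)=d_n(s)/\bar q_n(s)$, we have
$$\bar q_n=\sum_kv_{nk}\rho_k,\qquad x_n(e)=\eta_n(s_e)\bar q_n(e),\qquad \rho_n=x_nQ_n .$$
Every policy satisfies the flow equation
$$d(s')=\sum_ex(e)P(s'|e),\qquad s'\in\mathcal S. \tag{10}$$
Summing over $Z\subseteq\mathcal S$ gives
$$(1-\gamma)\sum_{s\in Z}d(s)\le\sum_{e:\,s_e\notin Z}x(e)P(Z|e). \tag{11}$$
The symbol $\asymp$ denotes equality up to positive factors depending only on the MDP.

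**Lemma 5.2.** *We have $\eta_n(s)\asymp1$, and hence $\rho_n(e)\asymp\bar q_n(e)$. Moreover, $v_{nk}=o(\bar q_n(e))$ for every fixed $k$ and $e$.*

*Proof.* Let $B^\pi(s)$ be the largest product of action probabilities along a feasible path from $o$ to $s$. We claim that $d^\pi\asymp B^\pi$.

The lower bound holds because a simple path attains the maximum. For the upper bound, list the states by decreasing $B^\pi$, starting with $o$, and use induction. Let $Z$ consist of $s$ and all later states. A pair $e=(s_e,a)$ entering $Z$ from outside has
$$x^\pi(e)=O\big(B^\pi(s_e)\pi(a|s_e)\big)=O(B^\pi(s)).$$
So (11) gives $d^\pi(s)=O(B^\pi(s))$.

The mixture $\bar x=\sum_kw_{nk}x_k$ satisfies (10), so it equals $x^{\pi'}$ for the policy $\pi'(a|s)=\bar x(s,a)/\bar x(s)$. Since $\bar x\asymp\bar q_n$, we have $\pi'\asymp\pi_n$. Therefore $d_n(s)\asymp d^{\pi'}(s)\asymp\bar q_n(s)$.

In particular, $\rho_n\ge\lambda\sum_kw_{nk}\rho_k$ for some $\lambda\in(0,1]$. Induction gives $\rho_n\ge g_n(\lambda)\rho_0$, and strong forgetting gives the last assertion. ∎

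**Limit sequences and heads.** A *limit sequence* is an infinite set of rounds along which $\pi_n$, $\eta_n$ and all ratios $\bar q_n(e)/\bar q_n(e')\in[0,\infty]$ converge. Write $\pi,\eta,V,Q$ for the limits. Every infinite set of rounds contains a limit sequence, so asymptotic inequalities need only be checked along limit sequences.

Two pairs lie in the same *level* of a limit sequence if their ratio has a finite positive limit. Order the levels from most to least frequent. A *head* $H$ is the union of the first $i\ge0$ levels, together with two labels. With $S_H=\{o\}\cup\{s_e:e\in H\}$, the labels $\eta_H$ and $V_H$ are the restrictions of $\eta$ to $S_H$ and of $V$ to $S_H\setminus\{o\}$. Two heads are equal when their sets and labels agree.

By (10) and Lemma 5.2, pairs in $H$ lead only to states in $S_H$. An *exit* of $H$ is a pair $e\notin H$ with $s_e\in S_H$. Let $|z|_H$ be the sum of $z(e)$ over exits. For $H\ne E$, applying (11) to $Z=\mathcal S\setminus S_H$ gives, **for all rounds** $n\ge1$,
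$$\sum_{e\notin H}\rho_n(e)\asymp|\rho_n|_H\asymp|\bar q_n|_H. \tag{12}$$

**A concave potential.** Call $U:\mathcal S\to[R_{\min}/2,\,2hR_{\min}]$ *admissible* for $H$ if it extends $V_H$. For $c>0$, let $U^c$ equal $c/\eta_H$ on $S_H$ and $U$ elsewhere. For $z\ge0$, define
$$\Lambda_H^c(z)=\min_{U\text{ admissible}}\ \sum_{e\notin H}z(e)\log\frac{Q_U(e)}{U^c(s_e)} .$$
For $H\neq E$, define $\phi_H$ and $\Gamma(H)$ by
$$\Lambda_H^c(z)=|z|_H\log\frac{\phi_H(z)}c,\qquad \Gamma(H)=\liminf_{n\to\infty}\phi_H(\rho_n).$$
The function $\phi_H$ does not depend on $c$, and the lower limit runs over all rounds. By (12), $\phi_H(\rho_n)$ and $\phi_H(\bar q_n)$ are bounded away from $0$ and $\infty$. They converge along every limit sequence.

As a minimum of linear functions, $\Lambda_H^c$ is superadditive and positively homogeneous. Together with Lemma 5.2, this gives, for any real sequence $(a_k)$,
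$$\Lambda_H^c(\rho_k)\ge a_k-o(|\rho_k|_H)\quad\Longrightarrow\quad\Lambda_H^c(\bar q_n)\ge\sum_kv_{nk}a_k-o(|\bar q_n|_H). \tag{13}$$

**Extensions.** A head $K$, of any limit sequence, is a *$c$-extension* of $H$ if $K\supseteq H$, its labels extend those of $H$, and
$$\eta_K(s_e)Q_{V_K}(e)=c\ \ \text{ for }e\in K\setminus H,\qquad \eta_K(s)V_K(s)=c\ \ \text{ for }s\in S_K\setminus S_H .$$
This relation is transitive. We use two further properties.

**(E1)** If $U$ is admissible for $K$, then it is admissible for $H$. The function $U^c$ is the same for both heads, and $Q_U(e)=U^c(s_e)$ on $K\setminus H$. Hence $\Lambda_H^c\le\Lambda_K^c$.

**(E2)** For each $s\in S_K\setminus S_H$, choose a pair $e\in K$ at $s$. The equations $V_K(s)=Q_{V_K}(e)$ have a unique solution given $V_H$, because $\gamma<1$. So $H$ has finitely many $c$-extensions for each $c$. If two of them satisfy $K\subseteq K'$ as sets, then $K'$ is a $c$-extension of $K$. If $K$ contains an exit of $H$, the set $K$ also determines $c$. We call these finitely many values of $c$ *critical* for $H$.

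**Lemma 5.3.** *Let $H\ne E$ be a head of a limit sequence, and let $L$ be the next level. Along this sequence put $r=\lim|\rho_n|_H/|\bar q_n|_H$. Then*
$$\Gamma(H)\le\lim\phi_H(\bar q_n)\le r\le\lim\phi_H(\rho_n).$$
*If $\lim\phi_H(\bar q_n)=r$, then $H\cup L$ is an $r$-extension of $H$, and $r$ is critical.*

*Proof.* The first inequality is (13) with $c=\Gamma(H)$ and $a_k=0$.

For $e\notin H$, let $z(e)=\lim\bar q_n(e)/|\bar q_n|_H$ and $x(e)=\eta(s_e)z(e)$. By (12), $z$ is finite with support $L$, and it sums to $1$ over exits. For $s\notin S_H$ we have $z(s,a)=z(s)\pi(a|s)$, and (10) gives
$$x(s)=\sum_{e\notin H}x(e)P(s|e). \tag{14}$$
Put $\theta(e)=\eta(s_e)Q(e)$, so that $r=\sum_{\text{exits}}z\theta$.

Taking $U=V$ and applying Jensen's inequality,
$$\log\phi_H(z)\le\sum_{\text{exits}}z\log\theta+\sum_{s\notin S_H}z(s)\sum_a\pi(a|s)\log\frac{Q(s,a)}{V(s)}\le\log r. \tag{15}$$
This is the second inequality.

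For the third, $\rho_n/|\bar q_n|_H\to xQ$ outside $H$. The sum defining $\Lambda_H^1(xQ)$ is convex in $\log U$. By (14), its gradient vanishes at $U=V$. So $V$ is a minimizer, and
$$\Lambda_H^1(xQ)=\sum_{\text{exits}}z\theta\log\theta+\sum_{s\notin S_H}x(s)\sum_a\pi(a|s)Q(s,a)\log\frac{Q(s,a)}{V(s)}\ge r\log r .$$
Since $|xQ|_H=r$, this gives $\phi_H(xQ)\ge r$.

Suppose that equality holds throughout (15). Then $\theta=r$ on the exits in $L$, and $Q(e)=V(s_e)$ on the other pairs in $L$. Also, $V$ is an interior minimizer for $\Lambda_H^1(z)$, so
$$\frac{z(s)}{V(s)}=\sum_{e\notin H}\frac{z(e)}{Q(e)}P(s|e),\qquad s\notin S_H .$$
Thus $rz/Q$ satisfies (14), agrees with $x$ on exits, and splits according to $\pi$ at states outside $S_H$. These equations have a unique solution, so $x=rz/Q$. Hence $\eta Q=r$ on $L$ and $\eta V=r$ on $S_{H\cup L}\setminus S_H$. Since $L$ contains an exit, $r$ is critical. ∎

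Call a head $H\ne E$ *isolating* if there is $t>\Gamma(H)$ such that every limit sequence with $\lim\phi_H(\rho_n)<t$ has $H$ as a head. The empty head is isolating.

**Lemma 5.4.** *Let $H$ be isolating and let $c=\Gamma(H)$. Then $H$ has a $c$-extension $K$ such that either $K=E$, or $K$ is isolating and $\Gamma(K)<c$.*

*Proof.* Let $\mathcal F$ be the finite family of $c$-extensions of $H$, including $H$ itself. Assume that none has underlying set $E$.

**Step 1: some $K\in\mathcal F$ has $\Gamma(K)<c$.** Suppose instead that $\Gamma(K)\ge c$ for all $K\in\mathcal F$. We construct two sequences whose ratio is both bounded and unbounded.

Fix $c_1\in(c,t)$, and let $\mathcal G=\{n:\phi_H(\rho_n)<c_1\}$. This set is infinite. Every limit sequence $\sigma\subseteq\mathcal G$ has $H$ as a head. Let $K_\sigma$ be its largest head in $\mathcal F$, and let $r_\sigma$ be the corresponding number in Lemma 5.3. That lemma gives $r_\sigma\ge c$. Equality would produce a larger head in $\mathcal F$, so $r_\sigma>c$.

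For $K\in\mathcal F$ and $U$ admissible for $K$, consider
$$\ell_n=\sum_{e\notin K}x_n(e)\big(Q_U(e)-U^c(s_e)\big).$$
By (10), this does not depend on $U$. By (E1), it does not depend on $K$. Along a limit sequence with head $K$, choosing $U=V$ gives
$$\ell_n/|\bar q_n|_K\to r-c. \tag{16}$$
Taking $K=K_\sigma$ shows that $\ell_n>0$ for all but finitely many $n\in\mathcal G$. Let $m_n=\ell_n$ at those rounds of $\mathcal G$ where $\ell_n>0$, let $m_n=1$ on the rest of $\mathcal G$, and let $m_n=0$ outside $\mathcal G$.

We claim that every $K\in\mathcal F$ satisfies
$$\Lambda_K^c(\rho_n)\ge m_n-o(|\rho_n|_K). \tag{17}$$
It suffices to check limit sequences $\sigma$ of three kinds.

- If $\sigma$ is disjoint from $\mathcal G$, then (17) follows from $\Gamma(K)\ge c$.
- If $\sigma\subseteq\mathcal G$ and some pair $e$ lies in $K_\sigma\setminus K$, then $m_n=O(|\bar q_n|_{K_\sigma})=o(\bar q_n(e))$. By (12), $m_n=o(|\rho_n|_K)$, and $\Gamma(K)\ge c$ again suffices.
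- If $\sigma\subseteq\mathcal G$ and $K_\sigma\subseteq K$, then (E1), (E2) and Lemma 5.3 give
$$\Lambda_K^c(\rho_n)\ge\Lambda_{K_\sigma}^c(\rho_n)\ge\big(r_\sigma\log(r_\sigma/c)-o(1)\big)|\bar q_n|_{K_\sigma}.$$
Since $r_\sigma\log(r_\sigma/c)>r_\sigma-c$, this eventually exceeds $m_n$.

Along any $\sigma\subseteq\mathcal G$, combine (17), (13) and Lemma 5.3 to obtain
$$\sum_kv_{nk}m_k\le\big(\log(r_\sigma/c)+o(1)\big)|\bar q_n|_{K_\sigma}.$$
Now $\log(r_\sigma/c)<(r_\sigma-c)/c$. By (16), the upper limit of $\sum_kv_{nk}m_k/m_n$ along $\sigma$ is strictly below $1/c$. The upper limit over all of $\mathcal G$ is attained along some $\sigma$. So we can choose $c_2\in(c,c_1)$, not critical for $H$, such that
$$m_n\ge c_2\sum_kv_{nk}m_k\qquad\text{for all large }n\in\mathcal G. \tag{18}$$

Next let $f_n=(-\Lambda_H^{c_2}(\rho_n))_+$, which vanishes outside $\mathcal G$. We claim that
$$f_n\le c_2\sum_kv_{nk}f_k\qquad\text{for all large }n. \tag{19}$$
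Consider a limit sequence on which $f_n>0$. It has $H$ as a head. With $a=\lim\phi_H(\bar q_n)$ and $b=\lim\phi_H(\rho_n)$, Lemma 5.3 gives $a\le r\le b\le c_2$. Since $c_2$ is not critical, $a<c_2$. Using superadditivity for the last step,
$$\lim\frac{f_n}{|\bar q_n|_H}=r\log\frac{c_2}b<c_2\log\frac{c_2}a\le\liminf\frac{c_2\sum_kv_{nk}f_k}{|\bar q_n|_H}.$$
The middle inequality is strict because either $b=c_2$ or $r<c_2$. This proves (19).

By (18), (19) and induction, $f_n/m_n$ is bounded on $\mathcal G$. Now take a limit sequence with $\phi_H(\rho_n)\to c$. It has $H$ as a head, and Lemma 5.3 gives $r=c$. So $m_n=o(|\bar q_n|_H)$ by (16), whereas $f_n/|\bar q_n|_H\to c\log(c_2/c)>0$. This contradiction completes Step 1.

**Step 2: a minimal such $K$ is isolating.** Choose $K\in\mathcal F$ minimal under inclusion subject to $\Gamma(K)<c$. Let $\sigma$ be any limit sequence with $\lim\phi_K(\rho_n)<c$. We show that $K$ is a head of $\sigma$.

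For some $\delta>0$, we eventually have $\Lambda_K^c(\rho_n)\le-\delta|\rho_n|_K$ along $\sigma$. By (E1), $\lim\phi_H(\rho_n)\le c$, so $H$ is a head of $\sigma$. Let $K'$ be the largest head of $\sigma$ that lies in $\mathcal F$ and is contained in $K$.

Suppose that $K'\ne K$. Then $\Gamma(K')\ge c$ by minimality, while (E1) and (E2) give
$$\Lambda_{K'}^c(\rho_n)\le-\delta|\rho_n|_K .$$
All four quantities in Lemma 5.3 for $K'$ therefore equal $c$. So $K'\cup L\in\mathcal F$, where $L$ is the next level of $\sigma$.

Moreover, $\Lambda_{K'}^c(\rho_n)=o(|\rho_n|_{K'})$, and hence $|\rho_n|_K=o(|\rho_n|_{K'})$. By (12), no pair of $L$ lies outside $K$. This contradicts the choice of $K'$. ∎

**Theorem 5.2.** *The following are equivalent for a replay schedule.*

1. *The schedule forgets strongly.*
2. *For every finite MDP, every $\mu_0$ and every positive $\pi_0$, exact RWR satisfies $V_n(s)\to V^*(s)$ at all reachable states.*

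*Proof.* **1 ⇒ 2.** Apply Lemma 5.4 repeatedly, starting from the empty head. We obtain
$$\emptyset=H_0\subsetneq H_1\subsetneq\dots\subsetneq H_{j+1}=E,\qquad c_0>c_1>\dots>c_j .$$
For $i\le j$, the head $H_i$ is isolating, $c_i=\Gamma(H_i)$, and $H_{i+1}$ is a $c_i$-extension of $H_i$.

Let $V,\eta$ be the labels of $H_{j+1}$, and take $s\in S_{H_{i+1}}\setminus S_{H_i}$. Every pair $e$ at $s$ lies in $H_{l+1}\setminus H_l$ for some $l\ge i$, and at least one has $l=i$. Hence
$$\eta(s)Q_V(e)=c_l\le c_i=\eta(s)V(s),$$
with equality for some $e$. So $V$ solves the Bellman optimality equation, and $V=V^*$. In addition, every action at a state outside $S_{H_j}$ is optimal.

By (E1), $\Lambda_{H_j}^{c_j}\le\Lambda_E^{c_j}=0$. Thus $\phi_{H_j}(\rho_n)\le c_j$ for every $n$. Since $H_j$ is isolating, it is a head of *every* limit sequence.

Every limit of $V_n$ therefore equals $V^*$ on $S_{H_j}\setminus\{o\}$. At the other states all actions are optimal, so the limit equals $V^*$ there too.

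**2 ⇒ 1.** See Appendix A. ∎

## 6 Demonstration on Common Buffers

**Corollary 6.1.** *The following schedules forget strongly.*

1. *Any sliding window whose oldest round tends to infinity, with arbitrary weights.*
2. *$w_{nk}\propto u_k$, where $u_k>0$ and $\sum u_k=\infty$. This includes all past data with equal weights, and exponential forgetting.*
3. *$w_{nk}\propto a_{n-k}$, where $a_j>0$ is nonincreasing and $\sum a_j=\infty$.*

*For $\beta\ge0$, the schedule $w_{nk}\propto(n-k)^{-\beta}$ gives $J_n\to J^*$ for exact RWR on all finite MDPs if and only if $\beta\le1$.*

*Proof.* In case 1, $w_{nk}$ is eventually zero for each $k$.

In case 2, put $U_n=\sum_{k<n}u_k$ and $Z_n=\sum_{k<n}u_kg_k(\lambda)$. Then $Z_{n+1}=Z_n(1+\lambda u_n/U_n)$. Since $\sum u_n/U_n=\infty$, we have $Z_n\to\infty$. Thus $w_{nk}/g_n(\lambda)=u_k/(\lambda Z_n)\to0$.

In case 3, monotonicity gives
$$\frac{g_n(\lambda)}{w_{nk}}\ge\lambda\sum_{k<j<n}g_j(\lambda)\ge\lambda^2\sum_{k<j<n}\frac{a_j}{a_1+\dots+a_j}\to\infty .$$
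Failure for $\beta>1$ is Proposition A.1. ∎

For the schedules in case 2, Proposition B.1 also removes the condition on $\mu_0$ for exact RWR in the compact setting.

We turn to samples. In round $k$, draw $b_k\ge1$ independent pairs from $(1-\gamma)x_k$, and store each with a Monte Carlo return of $\pi_k$. Let $\hat\pi_n$ maximize
$$\sum_{k<n}\frac{w_{nk}}{b_k}\sum_{i=1}^{b_k}\mathrm{return}_{ki}\,\log\pi(a_{ki}|s_{ki})$$
over a finite class $\Pi_n$ with $|\log\pi|\le B_n$. Then set $\pi_n=(1-\kappa_n)\hat\pi_n+\kappa_n\pi_0$. The schedule, batch sizes and classes are deterministic. The effective buffer size is $N_n=(\sum_kw_{nk}^2/b_k)^{-1}$.

**Corollary 6.2.** *Suppose that $\mu_0>0$ almost everywhere and that the schedule forgets. If $\kappa_n\to0$ and, almost surely,*
$$\min_{\pi\in\Pi_n}\mathcal E_n(\pi)+B_n\sqrt{\log(n|\Pi_n|)/N_n}=o(\kappa_n), \tag{20}$$
*then $J_n\to J^*$ almost surely. If $\pi_0$ is uniform and $N_n/\log n\to\infty$, then for every such MDP there are histogram classes $\Pi_n$ and numbers $\kappa_n\to0$ satisfying (20).*

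*Proof.* For fixed $n$ and $\pi\in\Pi_n$, the empirical objective minus $(1-\gamma)$ times (2) is a sum of bounded martingale differences. The squares of their bounds sum to $O(B_n^2/N_n)$. Azuma's inequality, a union bound and Borel–Cantelli show that $\mathcal E_n(\hat\pi_n)$ is almost surely eventually at most a constant times the left side of (20). Theorem 5.1 then applies to almost every sample path.

For the second claim, take $\Pi_n=\Pi^{(j(n))}$ from Lemma B.1. Let $j(n)$ increase to infinity slowly enough that the second term of (20) tends to zero. The first term is at most $1/j(n)$. Let $\kappa_n$ be the square root of the sum of these two bounds, capped at $\frac12$. ∎

For example, one sample per round and a first-in-first-out buffer of length about $(\log n)^2$ suffice.

## 7 Related Work

The closest work is Štrupl et al. (2022), which treats the exact update with $w_{n,n-1}=1$. Ghosh, Machado, and Le Roux (2020) study the same update as an operator. Russo (2026) analyzes it as success conditioning and proves one-step improvement. He accommodates mixtures of behavior policies by using the history as the state, whereas Theorem 4.1 gives improvement for a stationary policy on the original states. Brun and Sun (2026) prove convergence and iteration bounds for the exact on-policy update in finite MDPs, including undiscounted ones. Nenu et al. (2026) survey the wider family of expectation-maximization (EM) methods.

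Hachiya, Peters, and Sugiyama (2011) reuse samples in RWR through importance weights. Peng et al. (2019) use an uncorrected buffer with exponentiated advantages, and justify their update by a surrogate objective. Wang et al. (2026) study reward-weighted updates that reuse one stale rollout policy for several gradient steps. Peng, Gordon, and Brantley (2026) bound the average regret of a different replay method, assuming stability of the policy path and coverage by the buffer. We know of no earlier characterization of the replay schedules under which RWR converges.

Several ingredients come from earlier work. The path law (5) is due to Toussaint and Storkey (2006). Averaging stale statistics is the idea behind incremental EM (Neal and Hinton 1998). Replacing a mixture by a Markov process with the same occupancy is classical; see Laroche, Tachet des Combes, and Buckman (2022). Relative-entropy functionals of flows appear in Anantharam and Borkar (2017). Logarithmic comparison with an optimum follows Csiszár and Tusnády (1984), and the use of a covering initial distribution follows Kakade and Langford (2002). With all past data, tabular RWR is a mean-field form of Roth–Erev reinforcement (Beggs 2005).

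## 8 Conclusion and Future Work

RWR can learn from stale states, actions and returns without importance sampling. With a positive initial density, the buffer only has to forget each fixed round, and the result survives sampling and vanishing approximation error. With an arbitrary initial distribution on a finite MDP, it must forget faster than rare states become rare.

Three questions remain open. We do not know whether strong forgetting suffices for every schedule and every $\mu_0$ on compact spaces. Our function approximation result needs the excess loss to vanish, so it does not cover a fixed misspecified class. Finally, the proofs use weights linear in the return and do not cover exponential weights.

## Appendix A: Counterexamples

Both examples have a start state $s_0$, a state $s_1$ and an absorbing state $z$. Duplicating actions gives all states the same action set, if this is desired.

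**Necessity in Theorem 5.2.** Suppose that $w_{nk}/g_n(\lambda)\not\to0$ for some $k$ and $\lambda$. Let $\tau=\lambda(1-\gamma)/4$.

At $s_0$, one action pays $1$ and leads to $z$. The other, $a$, pays $\tau$ and leads to $s_1$. At $s_1$, two actions pay $\tau$ and $2\tau$ and lead to $z$. The reward at $z$ is $\tau$. Let $\pi_0$ be uniform.

Theorem 4.1 gives $\bar J_n\ge J_0\ge\frac12$. Also $Q_j(s_0,a)\le\lambda/2$ for all $j$. Hence
$$\pi_n(a|s_0)\le\lambda\sum_jw_{nj}\pi_j(a|s_0),$$
so $\pi_n(a|s_0)\le g_n(\lambda)$ and $\bar\rho_n(s_1)=O(g_n(\lambda))$. The worse action $b$ at $s_1$ has probability at least $w_{nk}\rho_k(s_1,b)/\bar\rho_n(s_1)$, which does not tend to zero. Thus $V_n(s_1)\not\to V^*(s_1)$. ∎

**Proposition A.1.** *Let $w_{nk}\propto(n-k)^{-\beta}$ with $\beta>1$. For all $\gamma,\sigma\in(0,1)$, there are a three-state MDP and a positive $\pi_0$ such that $J^*\ge\gamma$, while exact RWR has $\lim J_n\le2\sigma$.*

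*Proof.* Let $C=2^{\beta+1}\sum_{j\ge1}j^{-\beta}$. Splitting the sum at $n/2$ gives $\sum_{k=1}^{n-1}w_{nk}w_{k0}\le Cw_{n0}$. For $\lambda=1/(2C)$, induction yields
$$g_n(\lambda)\le2\lambda w_{n0},\qquad n\ge1. \tag{21}$$

Put $\delta=\lambda\sigma/16$ and $\tau=\gamma\delta^2/2$. The reward at $z$ is $(1-\gamma)\tau$. The other actions are as follows.

| State | Action | Reward | Next state |
|---|---|---|---|
| $s_0$ | $a_0$ | $\sigma$ | $z$ |
| $s_0$ | $a_1$ | $\tau$ | $s_1$ |
| $s_0$ | $a_2$ | $\tau$ | $s_1$ with probability $\delta$, otherwise $z$ |
| $s_1$ | $b_1$ | $1$ | $z$ |
| $s_1$ | $b_2$ | $\delta$ | $z$ |

Playing $a_1$ and then $b_1$ shows that $J^*\ge\gamma$. Every policy has $V(s_1)\ge\delta$, so
$$Q(a_1)\le2\gamma V(s_1),\qquad Q(a_2)\le2\gamma\delta V(s_1),\qquad \rho(a_2)\le2\rho(s_1).$$
Choose $\pi_0(a_0)=\frac12$. Then $\bar J_n\ge\sigma/2$ by Theorem 4.1. Choose $\pi_0(a_1)$ and $\pi_0(b_1)$ positive and small enough that $2\rho_0(a_1)\le\delta\rho_0(a_2)$ and $2\rho_0(b_1)\le\delta\rho_0(b_2)$.

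We show by induction that $\rho_n(e)\le g_n(\lambda)\rho_0(e)$ for $e\in\{a_1,a_2,b_1\}$. Suppose this holds before round $n$. By (21), $\bar\rho_n(e)\le2w_{n0}\rho_0(e)$ for these actions. Since $\bar\rho_n\ge w_{n0}\rho_0$,
$$\bar\rho_n(a_1)\le\delta\bar\rho_n(a_2),\qquad \bar\rho_n(b_1)\le\delta\bar\rho_n(b_2).$$

The second inequality gives $V_n(s_1)\le3\delta$. For $e=a_1,a_2$, it follows that
$$\rho_n(e)/\bar\rho_n(e)=Q_n(e)/\bar J_n\le12\delta/\sigma\le\lambda .$$
The first inequality gives
$$d_n(s_1)\le2\delta\bar\rho_n(a_2)/\bar J_n\le(8\delta/\sigma)\,\bar\rho_n(s_1).$$
As $Q_n(b_1)\le2$, we get $\rho_n(b_1)\le\lambda\bar\rho_n(b_1)$. This completes the induction.

Hence $\pi_n(a_0)\to1$ and $J_n\to\sigma+\gamma\tau\le2\sigma$. ∎

## Appendix B: Lemmas

**Proposition B.1.** *Let $w_{nk}\propto u_k>0$ with $\sum u_k=\infty$. In the compact setting, exact RWR satisfies $J_n\to J^*$ for every $\mu_0$.*

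*Proof.* We adapt the on-policy argument of Štrupl et al. (2022), ignoring null sets of states. Put $W_n=\sum_{k<n}u_k\rho_k$. Where $d_0(s)>0$, put $t_n(s)=u_nd_n(s)/W_n(s)$ for $n\ge1$. Then
$$W_{n+1}(s,a)=W_n(s,a)(1+t_nQ_n(s,a)),\qquad W_{n+1}(s)=W_n(s)(1+t_nV_n(s)).$$
So $\pi_{n+1}(\cdot|s)$ is a convex combination of $\pi_n$ and $\pi_nQ_n/V_n$. This gives $\int\pi_{n+1}Q_n\,da\ge V_n$. By policy improvement, $V_n\uparrow V_\infty$. By Dini's theorem, $Q_n\uparrow Q_\infty=R+\gamma\int pV_\infty$ uniformly.

Let $Z=\{s:\sum_nu_nd_n(s)=\infty\}$, which contains $\{\mu_0>0\}$. For $s\in Z$ we have $W_n(s)\to\infty$, so $\sum t_n(s)=\infty$. Then $W_n(s,a)\to\infty$, and hence $\sum u_nx_n(s,a)=\infty$, for every $a$. By the flow equation and monotone convergence, $Z$ contains almost every $s'$ with $\int_{Z\times\mathcal A}p(s'|s,a)>0$. Thus every policy almost surely stays in $Z$.

Fix $s\in Z$ and $\epsilon>0$, and let $v=\max_aQ_\infty(s,a)$. Compare the probability of $\{a:Q_\infty\le v-2\epsilon\}$ with that of the nonempty open set $\{a:Q_\infty>v-\epsilon\}$. In each late round, their ratio is multiplied by at most $1-c\min(t_n,1)$ for some $c>0$. So the ratio tends to zero, and $V_\infty=\max_aQ_\infty$ on $Z$.

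Iterating $V_\infty\ge Q_\infty$ along trajectories gives $\int\mu_0V_\infty\ge J^\pi$ for every policy $\pi$. The policies $\pi'$ in the proof of Theorem 5.1 approach $J^*$, so $J_n\to J^*$. ∎

**Lemma B.1.** *There are nested finite product partitions of $\mathcal S\times\mathcal A$, and finite classes $\Pi^{(j)}$ of positive policies constant on the cells of the $j$-th partition, with the following property. If $\pi_0,\dots,\pi_{n-1}$ are constant on those cells, then $\min_{\pi\in\Pi^{(j)}}\mathcal E_n(\pi)\le1/j$.*

*Proof.* Let $\omega=1/(3hj)$. Refine the previous action partition until every $\log Q^\pi(s,\cdot)$ oscillates by at most $\omega$ on each cell. Ignore null cells. The same bound then holds for $\log\bar\pi_n(\cdot|s)$.

Let $v(s)$ be the vector of cell probabilities under $\bar\pi_n$. A cellwise constant policy $\pi$ with cell probabilities $u(s)$ satisfies
$$\mathcal E_n(\pi)\le h\omega+\int\bar q_n(s)\,\mathrm{KL}(v(s)\|u(s)).$$
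By compactness, there is a finite set $\mathcal N$ of positive probability vectors such that every probability vector $v$ has $\mathrm{KL}(v\|u)\le\omega$ for some $u\in\mathcal N$.

Each $(d^\pi-\mu_0)(1-\gamma)/\gamma$ lies in the closed convex hull of the densities $p(\cdot|s,a)$, which is compact in $L^1$. So cell averages approximate $d^\pi$ in $L^1$, uniformly in $\pi$, as the state mesh tends to zero.

Combine this with the equicontinuity of the $Q_k$. Each function $s\mapsto\bar q_n(s,\text{cell})$ is then within $o(1)$ in $L^1$ of a nonnegative function constant on state cells. The error is uniform in $n$, the weights and the cellwise constant $\pi_k$. Normalizing gives probability vectors $\tilde v(s)$, constant on state cells, with $\int\bar q_n(s)\|v(s)-\tilde v(s)\|_1=o(1)$.

Choose $u(s)\in\mathcal N$ for $\tilde v(s)$. The finitely many functions $\mathrm{KL}(\cdot\|u)$ are bounded and uniformly continuous, so $\mathcal E_n(\pi)\le2h\omega+o(1)$. Refine the previous state partition until this is at most $1/j$. Let $\Pi^{(j)}$ consist of all assignments of a vector in $\mathcal N$ to each state cell. ∎
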